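# An Exact Distortion–Error Law for Social Learning with Bounded Beliefs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rational agents with bounded private beliefs herd when they see all earlier decisions, and the herd may be wrong. We determine how much of the record must be concealed to prevent this, for two states, two decisions and conditionally i.i.d. signals. Suppose that the $n$-th agent can count the earlier decisions of each kind up to a constant factor and an additive error $\Delta_n$, where $\Delta_n$ is nondecreasing and $\Delta_n/n$ decreases to zero. She may also receive any other information computed from the record. If $\Delta_n$ is bounded, her error probability $e_n$ cannot tend to zero. If $\Delta_n\to\infty$, then $\limsup\Delta_ne_n\ge\kappa$ for an explicit constant $\kappa>0$. Conversely, suppose that $\Delta_n\to\infty$ and that private signals can overturn the prior in either direction. Then a platform that knows the prior and the signal law can come arbitrarily close to $\kappa$: after a finite start-up phase, it only deletes at most $\Delta_n$ entries from the record shown to each agent. The optimal error is therefore $\kappa/\Delta_n$, and an arbitrarily slowly growing distortion suffices for perfect learning. The lower bound also limits the speed of learning over noisy counters and Erdős–Rényi networks.**

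## I. Introduction

Online platforms usually tell their users how many others bought, liked or rejected an item. Such transparency has a known drawback. When private signals have bounded strength, rational agents who see all earlier decisions end up imitating each other, and with positive probability they settle on the wrong choice [2]–[4]. Withholding information can restore perfect learning, but the known observation networks that do so are drastic: infinitely many agents ignore, or are denied, almost the whole record [5]–[8].

Rosas, Hsiao and Chen [1] proposed to treat social learning as distributed signal processing, with an arbitrary channel between the past decisions and each new agent. They asked how the distortion introduced by this channel affects cascades and the accuracy of the collective inference. They also studied a platform that steers agents by adding or deleting a limited number of observations. Their viewpoint suggests a question in the style of a coding theorem: *over all channels with a given amount of distortion, how small can the error of rational agents be?*

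This article answers the question for bounded beliefs and sublinear distortion. We measure distortion by the additive uncertainty $\Delta_n$ of the $n$-th agent about the tallies of earlier decisions. Assume that $\Delta_n$ increases to infinity, that $\Delta_n/n$ decreases to zero, and that signals can overturn the prior in either direction. Then

$$\inf_{\text{channels of distortion at most }\Delta}\ \limsup_{n\to\infty}\ \Delta_n\,\mathbb P\{\text{agent } n \text{ errs}\}=\kappa, \tag{1}$$

where $\kappa$ is given by the single-letter formula (4)–(5). If $\Delta_n$ stays bounded, perfect learning is impossible.

The lower bound holds whatever else the agents are told about the record, so it covers networks, recommendations and randomized disclosure alike. The matching scheme, after finitely many agents, shows genuine decisions and omits at most $\Delta_n$ of them. For example, omitting about $\log\log n$ decisions suffices for perfect learning, while omitting any fixed number does not.

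One might expect $\Delta$ hidden decisions to buy an error that is exponentially small in $\Delta$. Incentives prevent this. A member of a correct herd consults her signal only if she might be in a wrong herd that looks the same. A wrong herd provides this cover only until about $\Delta$ of its members have dissented, after which the tally gives it away. The platform must therefore keep wrong herds alive with probability of order $1/\Delta$ in order to continue testing the correct ones.

Section II reviews earlier work, and Section III presents the model and the constant $\kappa$. Sections IV and V establish the two halves of (1). Section VI treats particular signals and channels, and Section VII concludes. The longer proofs are in the appendices.

## II. Earlier work on imperfect social information

Section II-A discusses exogenous observation structures. Section II-B discusses designed disclosure and the tools that we borrow.

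### A. Learning and its failure

The failure of learning under full observation and bounded beliefs goes back to [2]–[4]. Callander and Hörner [9] studied agents who see only the tallies, and Zhao [10] studied learning from garbled histories. In [1], channels are analysed under a "consistent distortion" condition, which is phrased through the agents' own decision thresholds and is used to bound the asymptotic cost from above.

Acemoglu, Dahleh, Lobel and Ozdaglar [5] obtained perfect learning with bounded beliefs by letting rare agents observe nobody. Peres, Rácz, Sly and Stuhl [6] found the optimal rate, a constant over $n$, for binary signals when rare agents disregard the record. Sugano [7] and X. Chen [8] recently constructed deterministic networks that learn. The latter work also corrects two theorems of [5] and gives a necessary condition for learning in terms of the observation graph. These works do not quantify how much must be hidden. Our lower bound applies to networks, but our scheme is not a fixed network, since its deletions depend on the record.

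### B. Designed disclosure

Pooling histories so that selfish agents explore is the central idea of Kremer, Mansour and Perry [11] and of Che and Hörner [12], and our scheme uses it. In bandit models, Bahar, Smorodinsky and Tennenholtz [13] examined how mutual observation obstructs such schemes, and Immorlica, Mao, Slivkins and Wu [14] restricted the platform to showing subhistories. Brandl, Huang and Jain [15] proved a limit on all disclosure policies for unbounded signals with regular tails: disclosure cannot make the expected number of mistakes finite when it is infinite under full observation. To our knowledge, the trade-off (1) is new, as is its order of magnitude.

We also use an initial group of uninformed agents as in Sgroi [16], the splitting of beliefs of Aumann and Maschler [17], Wald's sequential test [18], and a change-of-measure argument in the manner of Lai and Robbins [19]. Lemma 2 is a quantitative relative of the overturning principle of [4].

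## III. Social learning over a distorted channel

Sections III-A and III-B describe the model, which follows [1]. Section III-C defines distortion, and Section III-D introduces $\kappa$.

### A. Preliminaries and basic assumptions

The state $W\in\{0,1\}$ has prior $\pi_w=\mathbb P\{W=w\}>0$. We write $\mathbb P_w,\mathbb E_w$ for conditioning on $W=w$, and $\bar w=1-w$. Logarithms are natural.

Given $W=w$, the private signals $S_1,S_2,\dots$ are i.i.d. with law $\mu_w$. The two laws are distinct and mutually absolutely continuous. Let $\Lambda_S=\log(d\mu_1/d\mu_0)$ have essential infimum $L_s<0$ and essential supremum $U_s>0$. **Throughout, beliefs are bounded:** $B:=U_s-L_s<\infty$.

Agent $n$ makes a decision $X_n\in\{0,1\}$ after seeing $S_n$ and her social information

$$\boldsymbol G_n=g_n(R,\boldsymbol X^{n-1}),\qquad \boldsymbol X^{n-1}=(X_1,\dots,X_{n-1}).$$

Here $R$ is a random seed, independent of the state and the signals. The law of $R$ and the measurable maps $g_n$ form the *channel*, which is common knowledge.

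A channel is *stateless* if it uses fresh independent randomness for each agent. Stateless channels are described by kernels $\alpha_n(\boldsymbol g|\boldsymbol x^{n-1})$, as in [1]. Our lower bounds hold for all channels, and our scheme is stateless.

### B. Decision rule

Each agent minimizes her error probability $e_n=\mathbb P\{X_n\ne W\}$. Unequal positive costs for the two kinds of mistake reduce to this case by reweighting the prior. Thus

$$X_n=\begin{cases}0&\text{if }\Lambda_S(S_n)<\tau_n,\\ 1&\text{if }\Lambda_S(S_n)>\tau_n,\end{cases}\qquad \tau_n=\log\frac{\mathbb P\{W=0|\boldsymbol G_n\}}{\mathbb P\{W=1|\boldsymbol G_n\}}. \tag{2}$$

Ties may be broken by any rule that uses $S_n$, $\boldsymbol G_n$ and a private coin. The threshold $\tau_n$ is finite because beliefs are bounded. *Perfect learning* means that $e_n\to0$.

### C. Distortion

Let $N_n^w=\#\{k<n:X_k=w\}$ be the tallies. A *budget* is a positive nondecreasing sequence $\Delta=(\Delta_n)$ such that $\Delta_n/n$ is nonincreasing and tends to zero.

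**Definition 1.** *A channel has* distortion at most $\Delta$ *if there are a constant $M\ge1$ and real functions $\hat N_n^0,\hat N_n^1$ of $\boldsymbol G_n$ such that*

$$\hat N_n^w\le N_n^w\le M\hat N_n^w+\Delta_n,\qquad w=0,1, \tag{3}$$

*fails with a probability $\beta_n$ satisfying $\sum_n\beta_n<\infty$. The distortion is* additive *if one can take $M=1$.*

The definition ignores finitely many agents and puts no limit on what else $\boldsymbol G_n$ reveals. A channel that eventually deletes at most $\Delta_n$ entries of the record has additive distortion at most $\Delta$.

### D. Communication-theoretic interpretation

Let $F_w(t)=\mathbb P_w\{\Lambda_S(S_1)<t\}$, and let $d(x\|y)$ be the Kullback–Leibler divergence between Bernoulli laws with parameters $x$ and $y$. For $L_s<t<U_s$ we have $0<F_1(t)<F_0(t)<1$. Define

$$\gamma_1=\inf_{L_s<t<U_s}\frac{e^{t}F_0(t)}{d(F_1(t)\|F_0(t))},\qquad \gamma_0=\inf_{L_s<t<U_s}\frac{e^{-t}(1-F_1(t))}{d(F_0(t)\|F_1(t))}, \tag{4}$$

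$$\kappa=\pi_0\gamma_0+\pi_1\gamma_1. \tag{5}$$

By left continuity, the infima may be restricted to points that are not atoms of $\Lambda_S$. In particular, relabelling the states exchanges $\gamma_0$ and $\gamma_1$.

To interpret $\gamma_1$, consider a herd on decision 1. An agent uses threshold $t$ only if each unit of probability of a correct herd is pooled with $e^t$ units of a wrong one. This yields $d(F_1\|F_0)$ nats in the correct herd and costs $e^tF_0(t)$ dissents in the wrong one. Hence $1/\gamma_1$ plays the role of a capacity per unit cost [20].

**Lemma 1.** *We have $e^{-B}\le\gamma_w<\infty$. Suppose that a rule with threshold $t\in\mathbb R$, and any tie-breaking, chooses 0 with probability $x_w$ in state $w$. Then $d(x_1\|x_0)\le B$ and*

$$\max\{x_1,\ \gamma_1d(x_1\|x_0)\}\le e^tx_0.$$

*Proof:* Both decisions have likelihood ratios in $[e^{L_s},e^{U_s}]$, so $d(x_1\|x_0)\le B$. Decision 0 requires $\Lambda_S\le t$, so $x_1\le e^tx_0$.

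The inequality $\gamma_1d(F_1(t)\|F_0(t))\le e^tF_0(t)$ holds by (4) inside $(L_s,U_s)$ and trivially outside $[L_s,U_s]$. By lower semicontinuity, it holds for both one-sided limits of $(F_0,F_1)$ at every $t$. Since $\mu_1=e^t\mu_0$ on the set of ties, $(x_0,x_1)$ is a convex combination of these limits. Joint convexity of $d$ gives the claim.

Finally, for $L_s<t<U_s$,

$$d(F_1\|F_0)\le(1-F_1)\log\frac{1-F_1}{1-F_0}\le\frac{1-F_1}{1-F_0}(F_0-F_1)\le e^{U_s}F_0.$$

Hence $\gamma_1\ge e^{-B}$. Finiteness is clear, and $\gamma_0$ is symmetric. ∎

## IV. Limits imposed by a visible tally

Section IV-A presents two accounting lemmas. Section IV-B states the converse, and Section IV-C describes the behaviour under bounded additive distortion.

### A. Accounting for dissent

Let $x_w(\boldsymbol G_n)$ be the probability that agent $n$ chooses 0 in state $w$, given her social information. Put

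$$\xi_n=\max\{x_1(\boldsymbol G_n),\ \gamma_1d(x_1(\boldsymbol G_n)\|x_0(\boldsymbol G_n))\}.$$

The first lemma says that dissent and information in a correct herd must both be paid for by dissent in a wrong herd with a similar tally.

**Lemma 2.** *If the distortion is at most $\Delta$, then for every $r\ge0$, with $C=1+\gamma_1B$,*

$$\pi_1\mathbb E_1\big[\xi_n\mathbb 1\{N_n^0\le r\}\big]\le\pi_0\mathbb P_0\{X_n=0,\ N_n^0\le Mr+\Delta_n\}+C\beta_n.$$

*Proof:* The event $H=\{\hat N_n^0\le r\}$ is determined by $\boldsymbol G_n$. By (2) and Lemma 1,

$$\mathbb P\{W=1|\boldsymbol G_n\}\,\xi_n\le\mathbb P\{W=0|\boldsymbol G_n\}\,x_0(\boldsymbol G_n).$$

Integrating over $H$ gives $\pi_1\mathbb E_1[\xi_n\mathbb 1_H]\le\pi_0\mathbb P_0\{X_n=0,H\}$. When (3) holds, $N_n^0\le r$ implies $H$, and $H$ implies $N_n^0\le Mr+\Delta_n$. Since $\xi_n\le C$, the failure of (3) contributes at most $C\beta_n$. ∎

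The second lemma uses the fact that a tally passes each level only once. A wrong herd can supply further unnoticed dissent only as the permitted level rises.

**Lemma 3.** *For $k\ge n_0$, let $y_k\ge0$ be nondecreasing and $\omega_k>0$ nonincreasing. Set $y_{n_0-1}=-1$. Every decision sequence satisfies*

$$\sum_{k=n_0}^{n-1}\omega_k\mathbb 1\{X_k=w,\ N_k^w\le y_k\}\le\sum_{k=n_0}^{n}\omega_k(y_k-y_{k-1})\mathbb 1\{N_k^w\le y_k+1\}.$$

*Proof:* Put $q_k=(y_k+1-N_k^w)^+$ and $q_k'=(y_k+1-N_{k+1}^w)^+$. The $k$-th indicator on the left is at most $q_k-q_k'$. The $k$-th term is therefore at most

$$\omega_kq_k-\omega_{k+1}q_{k+1}+\omega_{k+1}(q_{k+1}-q_k').$$

Now $q_{k+1}-q_k'\le(y_{k+1}-y_k)\mathbb 1\{N_{k+1}^w\le y_{k+1}+1\}$ and $q_{n_0}\le(y_{n_0}+1)\mathbb 1\{N_{n_0}^w\le y_{n_0}+1\}$. Summing over $k$ proves the lemma. ∎

### B. The converse

**Theorem 1.** *Let beliefs be bounded, and let a channel have distortion at most a budget $\Delta$. Under any tie-breaking rule:*

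*(a) if $\Delta$ is bounded, then $e_n$ does not tend to zero;*

*(b) if $\Delta_n\to\infty$, then $\limsup_n\Delta_ne_n\ge\kappa$.*

*Proof:* See Appendix A. ∎

The idea behind (b) is as follows. If wrong herds have probability $c/\Delta_k$ at time $k$, they supply about $\sum_{k\le n}c(\Delta_k-\Delta_{k-1})/\Delta_k\approx c\log\Delta_n$ unnoticed dissents. Reducing their probability to order $1/\Delta_n$ takes $\log\Delta_n$ nats in each state, which costs $\kappa\log\Delta_n$ dissents.

### C. Herding under bounded distortion

The next result is an analogue of [1, Theorem 2]. It concerns herds, and its hypothesis can be checked without computing any thresholds.

**Proposition 1.** *Let beliefs be bounded and the distortion additive and bounded. Then the decisions are almost surely eventually constant, and their limit differs from $W$ with positive probability.*

*Proof:* See Appendix A. ∎

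## V. Attaining the limit by selective deletion

Section V-A states the result, Section V-B describes the scheme, and Section V-C evaluates it.

### A. Achievability

**Theorem 2.** *Let beliefs be bounded, let $L_s<\log(\pi_0/\pi_1)<U_s$, and let $\Delta$ be a budget with $\Delta_n\to\infty$. For every $\kappa'>\kappa$ there is a stateless channel with the following properties.*

*(i) For all large $n$, $\boldsymbol G_n$ is the list $\boldsymbol X^{n-1}$ with at most $\Delta_n$ entries deleted. The deleted positions are not marked.*

*(ii) Under any tie-breaking rule for the agents after the start-up phase, $\limsup_n\Delta_ne_n\le\kappa'$.*

The channel depends on the prior and the signal law. It also depends on the tie-breaking of the initial uninformed agents if they face ties. Theorems 1 and 2 together prove (1).

The platform keeps a very accurate private estimate of $W$ and publishes a deliberately less accurate recommendation. Histories in which the two disagree provide the cover needed to keep testing the estimate. All deviations from the recommendation are deleted from view.

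### B. The scheme

We first describe the process as if every agent obeyed one of four messages: *play 0*, *play 1*, *0-probe* or *1-probe*. A $v$-probe asks the agent to use a threshold $t_v$.

*1) Parameters.* Fix $0<\varepsilon\le1/20$. For $t_0,t_1\in(L_s,U_s)$, put

$$\begin{aligned}o_1&=e^{-t_1},&a_1&=F_0(t_1),&k_1&=d(F_1(t_1)\|F_0(t_1)),\\ o_0&=e^{t_0},&a_0&=1-F_1(t_0),&k_0&=d(F_0(t_0)\|F_1(t_0)).\end{aligned}$$

Obeying a $v$-probe is Bayesian when the odds of $v$ against $\bar v$ equal $o_v$. In state $\bar v$, such a probe produces decision $\bar v$ with probability $a_v$. By (4), we can choose $t_0,t_1$ that are not atoms of $\Lambda_S$ and satisfy

$$\frac{a_v}{o_vk_v}\le(1+\varepsilon)\gamma_v,\qquad v=0,1. \tag{6}$$

Let $c_1=\min_vk_v^2/(2B^2)$. Choose integers $J,Q,b,\ell$ such that

$$J\ge2,\quad c_1J\ge4B,\quad Q>J,\quad \varepsilon\log Q>\max\Big\{B,\frac{4e^B}{\min_v\gamma_v}\Big\},\quad b\ge\frac2{\varepsilon^3},\quad \ell\ge\frac{2b}{\min_va_v}. \tag{7}$$

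An integer $j_0$, sufficiently large, is chosen last. Set

$$h=(1+\varepsilon)\log Q,\quad\delta_j=e^{-jh},\quad\rho_v=\frac{(1+8\varepsilon)\gamma_v}{b},\quad m=J^{j_0-1},\quad i_0=Q^{j_0}.$$

*2) Epochs and rounds.* The first $m$ agents see nothing. Put $n_{i_0-1}=m+1$ and

$$n_i=\min\{n:\Delta_n\ge m+3+(b+2)i\},\qquad i\ge i_0. \tag{8}$$

*Epoch* $i$ consists of the agents $n_i\le n<n_{i+1}$. Since $\Delta_{n+1}-\Delta_n\le\Delta_n/n\to0$, every epoch has more than $3\ell$ agents when $j_0$ is large.

The first agent of an epoch is its *leader*. For $i\ge i_0$, the next $3\ell$ agents are, in order, $\ell$ *marker slots of type* 0, $\ell$ *marker slots of type* 1, and $\ell$ *probe slots*. *Round* $j\ge j_0$ consists of the epochs $Q^j\le i<Q^{j+1}$.

*3) The private estimate.* Let $\hat W_{j_0}$ be a most probable state given the first $m$ decisions. During round $j$, the platform tests $\hat W_j$ with successive $\hat W_j$-probes and adds up the log-likelihood ratios of the resulting decisions in favour of $\hat W_j$. If the sum reaches $h$ within $J^j$ probes, the test stops and $\hat W_{j+1}=\hat W_j$. Otherwise $\hat W_{j+1}=1-\hat W_j$.

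*4) The recommendation.* Each epoch has a recommendation $A_i$. Write $\mathcal A_i=(A_{i_0-1},\dots,A_i)$. In round $j$, the platform draws $A_i$ from $\mathcal A_{i-1}$, $\hat W_j$ and a fresh coin so that

$$\mathbb P\{W\ne A_i\,|\,\mathcal A_i\}=\rho_{A_i}/i. \tag{9}$$

The preliminary epoch $i_0-1$ uses $\hat W_{j_0}$. Lemma 4 shows that such a draw is possible. Unless specified below, the message in epoch $i$ is "play $A_i$". A decision different from $A_i$ is a *dissent*.

*5) Scheduling.* For each round, draw $I_j$ and $\sigma_j$ independently of each other and of all other randomness. The variable $\sigma_j$ is uniform on $\{1,\dots,\ell\}$, and $\mathbb P\{I_j=i\}$ is proportional to $1/i$ on $\{Q^j,\dots,Q^{j+1}-J^j\}$.

The test uses the $\sigma_j$-th probe slot of epochs $I_j,I_j+1,\dots$ until it stops. In epoch $I_j$, the $\sigma_j$-th marker slot of type $\hat W_j$ is told to play $1-A_{I_j}$. This *marker* writes the schedule into the record, so that the platform needs no memory.

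*6) Cover.* Consider epoch $i$ of round $j$, with $A_i=w$. A slot is *free* if it carries neither a marker nor a test probe and fewer than $b$ dissents precede it in the epoch. For a given slot $n$, define

$$C^+=\{\text{free},\ \hat W_j=w\},\qquad C^-=\{\text{free},\ \hat W_j=\bar w\},$$

and draw a fresh uniform variable $V_n\in[0,1]$.

- At a marker slot of type $w$, on $C^-$, send "play $\bar w$" if $V_n<\varepsilon b/\ell$.
- At a probe slot, on $C^\pm$, send a $w$-probe if $V_n<z_w^\pm$, and a $\bar w$-probe if $V_n>1-z_{\bar w}^\pm$.

The four numbers $z_v^\pm$ depend only on $n$ and $\mathcal A_i$. They lie in $[0,f_w]$, where

$$f_w=\frac{(1-2\varepsilon)b}{a_w\ell}\le\frac12.$$

The tests ignore the outcomes of these cover probes.

### C. Performance analysis

The next two lemmas concern the obedient process with $j_0$ sufficiently large.

**Lemma 4.** *The recommendations can be drawn so that (9) holds. Moreover, for every epoch $i$ of round $j$, conditionally on $\mathcal A_i$ and $\hat W_j=v$, the probability that $W\ne v$ is at most $\delta_j$. Under the same conditioning, the expected number of test probes in the round is at most $(h+B)/k_v+\delta_jJ^j$.*

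*Proof:* See Appendix B. ∎

**Lemma 5.** *The numbers $z_v^\pm$ can be chosen so that the following holds for every agent of every epoch $i$. Conditionally on $\mathcal A_i$ and her message, the odds of $v$ against $\bar v$ equal $o_v$ after a $v$-probe, and exceed $e^B$ after "play $v$".*

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Agents of the preliminary epoch receive their message directly, which completes the start-up phase. Consider an agent $n$ of epoch $i\ge i_0$.

Each epoch contains at most $b+2$ dissents: at most $b$ from cover, one marker and one test probe. Delete the first $m$ entries of the record. From each epoch, including the elapsed part of the current one, delete exactly $b+2$ entries that include all its dissents. If fewer entries have elapsed, delete them all.

The remaining list is a function of $n$ and $\mathcal A_i$. Its length depends only on $n$ and is at least 3. Delete its first 0, 1, 2 or 3 entries according to the message, and call the result $\boldsymbol G_n$. By (8), at most $m+3+(b+2)i\le\Delta_n$ entries have been deleted.

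The list $\boldsymbol G_n$ is a function of $\mathcal A_i$ and the message, and its length reveals the message. The conclusion of Lemma 5 therefore also holds conditionally on $\boldsymbol G_n$. Since $|\Lambda_S|\le B$ and $t_0,t_1$ are not atoms, induction on $n$ shows that Bayesian agents obey almost surely.

The channel can be run statelessly. The value $A_i$ is drawn with the leader's randomness and is afterwards read from her decision. The pair $(I_j,\sigma_j)$ is generated sequentially: at each marker slot of type $\hat W_j$, if no marker has yet appeared in the round, one is placed with the appropriate conditional probability. Cover never uses a marker slot of type $\hat W_j$, so the marker is the only dissent in such slots during round $j$. The record thus determines the schedule, the progress of the test, and $\hat W_{j+1}$.

Finally, obedience is optimal even given $\mathcal A_i$, so each agent does at least as well as $A_i$. By (9),

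$$e_n\le\mathbb P\{A_i\ne W\}=\frac{\rho_0\mathbb P\{A_i=0\}+\rho_1\mathbb P\{A_i=1\}}{i}.$$

In particular $\mathbb P\{A_i=v\}\to\pi_v$. Also $\Delta_n<m+3+(b+2)(i+1)$. Hence

$$\limsup_n\Delta_ne_n\le(1+2/b)(1+8\varepsilon)\kappa,$$

which is below $\kappa'$ for small $\varepsilon$. ∎

In the selective rewiring of [1, Section X-A], the platform removes members of an agent's neighbourhood. Suppose that the agent sees the identities of those who remain. The platform can then hide the first $m$ agents, all $3\ell$ slots of each epoch, and up to three agents of the preliminary epoch to encode the message. With $3\ell$ in place of $b+2$ in (8), the same proof gives $e_n=O(1/\Delta_n)$. This order is optimal by Theorem 1, although we do not claim the constant $\kappa$ in this case.

## VI. Particular signals and channels

Section VI-A evaluates $\kappa$ for binary signals. Section VI-B applies the converse to channels that are not designed.

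### A. Binary symmetric signals

Let each signal differ from $W$ with probability $u\in(0,1/2)$. Then $U_s=-L_s=\log\frac{1-u}{u}$, and $(F_0,F_1)=(1-u,u)$ on $(L_s,U_s)$. Therefore

$$\kappa=\gamma_0=\gamma_1=\frac{u}{(1-2u)\log\frac{1-u}{u}}.$$

For example, $u=1/3$ gives $\kappa=1/\log2$.

### B. Counters, noise and random networks

**Corollary 1.** *Let beliefs be bounded. The following statements hold even if the agents receive arbitrary further information computed from the record.*

*(i) If both tallies are displayed to a fixed number of significant digits, perfect learning fails.*

*(ii) If $N_n^1$ is displayed with independent centred Gaussian noise of variance $\sigma^2>0$, then $\limsup_n\sqrt{\log n}\,e_n\ge\kappa/(\sigma\sqrt8)$.*

*(iii) If each earlier decision is seen independently with probability $q\in(0,1)$, then $\limsup_n(\log n)\,e_n\ge\kappa\log\frac1{1-q}$.*

*Proof:* In (i), the true tally is within a factor 2 of the displayed one. Take $\hat N_n^w$ to be half the displayed value, $M=4$ and $\Delta_n=1$.

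In (ii), the noise exceeds $s_n=\sigma\sqrt{2(1+\varepsilon)(1+\log n)}$ in absolute value with summable probability. Since $N_n^0=n-1-N_n^1$, the distortion is at most $(2s_n)$. Apply Theorem 1 and let $\varepsilon\to0$.

In (iii), let $\hat N_n^w$ count the observed decisions equal to $w$. For $s>0$, put $\varphi=-\log(1-q+qe^{-s})$ and $M=s/\varphi\ge1$. Given $N_n^w=D$, Chernoff's bound shows that $M\hat N_n^w+\Delta_n<D$ has probability at most

$$e^{s(D-\Delta_n)/M}e^{-\varphi D}=e^{-\varphi\Delta_n}.$$

So we may take $\Delta_n=(1+\varepsilon)(1+\log n)/\varphi$. Apply Theorem 1, then let $\varepsilon\to0$ and $s\to\infty$. ∎

Item (iii) is the Erdős–Rényi example of [1, Section IV-A]. No recommendation system added to such a network can make the error $o(1/\log n)$.

## VII. Concluding remarks

With bounded beliefs, the best attainable accuracy of rational agents is governed by their uncertainty about the tallies. Bounded uncertainty rules out perfect learning. Every unbounded budget permits it when signals can overturn the prior, and the optimal product of error and distortion is then $\kappa$ in the sense of (1).

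Three questions remain open here. We have not determined the constant when $\Delta_n$ is proportional to $n$. We do not know whether slowly growing deletions that are chosen without looking at the record can yield perfect learning. Finally, Corollary 1(iii) limits the speed of learning on Erdős–Rényi networks but does not decide whether perfect learning can occur on them.

## Appendix A: Proofs of Section IV

*Proof of Theorem 1:* We treat both parts together, by contradiction. In case (a), assume $e_n\to0$. In case (b), assume $e_n\le c/\Delta_n$ for all large $n$, where $0<c<\kappa$. Fix $\varepsilon\in(0,1)$.

Let $v<n$ be a positive integer and $0\le y<v$. If $N_n^W\le y$, at least $v-y$ of the last $v$ agents have erred. Markov's inequality gives

$$\mathbb P\{N_n^W\le y\}\le\frac{v}{v-y}\max_{n-v\le k<n}e_k. \tag{10}$$

Put $p_n=\mathbb P\{N_n^W\le n/2\}$. Taking $v=\lfloor3n/4\rfloor$ shows that $p_n\to0$. In case (b) it also gives $p_n=O(1/\Delta_n)$, because $\Delta_k\ge(k/n)\Delta_n$ for $k\le n$.

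*Step 1: a correct herd keeps a low tally of dissent.* For large $n_0$ and $k\ge n_0$, define

$$r_k=\frac{n_0/4+\varepsilon\Delta_k}{M},\qquad y_k=Mr_k+\Delta_k=\frac{n_0}4+(1+\varepsilon)\Delta_k.$$

When $n_0$ is large, $1\le r_k\le y_k\le k/2-1$ for all $k\ge n_0$. Let

$$T=\inf\{k\ge n_0:N_k^0>r_k\},\qquad Z=\sum_{k\ge n_0}\frac{\mathbb 1\{X_k=0,\ N_k^0\le r_k\}}{r_k}.$$

If $N_{n_0}^0\le r_{n_0}/2$ and $T<\infty$, then $Z\ge(N_T^0-N_{n_0}^0)/r_T\ge1/2$. Apply Lemma 2, and then Lemma 3 with $\omega_k=1/r_k$:

$$\pi_1\mathbb E_1Z\le2Mp_{n_0}+\frac{2M}{\varepsilon}\sum_{k>n_0}\frac{\Delta_k-\Delta_{k-1}}{\Delta_k}\,p_k+C\sum_{k\ge n_0}\beta_k.$$

The middle series converges. In case (a), this is because $\Delta$ is bounded. In case (b), it is because $\sum_{k\ge2}(\Delta_k-\Delta_{k-1})/\Delta_k^2\le1/\Delta_1$. Hence $\mathbb E_1Z\to0$ as $n_0\to\infty$.

Moreover, $\pi_1\mathbb E_1N_{n_0}^0\le\sum_{k<n_0}e_k=o(n_0)$. By Markov's inequality we can fix $n_0$ such that

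$$\mathbb P_1\{T<\infty\}\le\varepsilon,$$

and such that the same holds with the labels 0 and 1 exchanged.

*Step 2: the dissent that is needed.* Define

$$\Phi_n^w=\pi_w\sum_{k=n_0}^{n-1}\mathbb P_w\{X_k=w,\ N_k^w\le y_k\}.$$

Consider an observer who sees $R$ and the decisions $X_k$ with $k<\min\{T,n\}$. Let $\mathcal D_n$ be the divergence of the law of this observation under $\mathbb P_1$ from its law under $\mathbb P_0$.

The seed has the same law in both states. Given the seed and the past, $X_k=0$ has probability $x_w(\boldsymbol G_k)$ in state $w$. The chain rule and Lemmas 1 and 2 give

$$\mathcal D_n=\mathbb E_1\sum_{k<\min\{T,n\}}d\big(x_1(\boldsymbol G_k)\|x_0(\boldsymbol G_k)\big)\le n_0B+\frac{\Phi_n^0+C\sum_k\beta_k}{\pi_1\gamma_1}.$$

The observer can tell whether $T>n$. This event has probability at least $1-\varepsilon$ under $\mathbb P_1$ and at most $p_n/\pi_0$ under $\mathbb P_0$. By data processing and the inequality $d(x\|y)\ge x\log(1/y)-\log2$,

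$$\Phi_n^0\ge(1-\varepsilon)\pi_1\gamma_1\log(1/p_n)-O(1).$$

Adding the same inequality with the labels exchanged yields

$$\Phi_n^0+\Phi_n^1\ge(1-\varepsilon)\kappa\log(1/p_n)-O(1). \tag{11}$$

*Step 3: the dissent that is available.* Lemma 3 with $\omega_k=1$ gives

$$\Phi_n^0+\Phi_n^1\le O(1)+(1+\varepsilon)\sum_{k=n_0+1}^n(\Delta_k-\Delta_{k-1})\,\mathbb P\{N_k^W\le y_k+1\}. \tag{12}$$

In case (a), the right side of (12) is bounded, while that of (11) diverges. This is a contradiction.

In case (b), use (10) at time $k$ with $v=\lceil\sqrt{ky_k}\,\rceil$. Since $y_k=o(v)$ and $v=o(k)$,

$$\mathbb P\{N_k^W\le y_k+1\}\le\frac{c+o(1)}{\Delta_k}.$$

Also $(\Delta_k-\Delta_{k-1})/\Delta_k\le\log(\Delta_k/\Delta_{k-1})$. The right side of (12) is therefore at most $((1+\varepsilon)c+o(1))\log\Delta_n$. The right side of (11) is at least $(1-\varepsilon)\kappa\log\Delta_n-O(1)$. Thus $(1+\varepsilon)c\ge(1-\varepsilon)\kappa$, which is false for small $\varepsilon$. ∎

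*Proof of Proposition 1:* Let $\bar\Delta=\sup_n\Delta_n$. By truncation we may assume $\hat N_k^w\le k$. The number $Z$ of times that (3) fails is integrable.

Put $s=1-2W$. If an event $H$ is determined by $\boldsymbol G_k$, optimality of $X_k$ makes both

$$\mathbb E\big[s\,\mathbb 1\{H,X_k=0\}\big]\quad\text{and}\quad-\mathbb E\big[s\,\mathbb 1\{H,X_k=1\}\big]$$

nonnegative. Their sum is at least $c_0\mathbb P\{H\}$, where $c_0=\min_{p\in[0,1]}\|p\mu_0-(1-p)\mu_1\|_1$. This minimum is positive because $\mu_0\ne\mu_1$.

Fix $z$, and define $H_k=\{\min_w\hat N_k^w\ge z\}$ and

$$Y_n^w=\frac1n\sum_{k\ge1}\mathbb 1\{H_k,\ \hat N_k^w\le n,\ X_k=w\}\le\frac{n+\bar\Delta+1+Z}{n}.$$

Dropping the nonnegative contributions of the agents $k>n$ gives

$$\mathbb E\big[s(Y_n^0-Y_n^1)\big]\ge\frac{c_0}{n}\sum_{k\le n}\mathbb P\{H_k\}.$$

Let $N_*=\min_w\lim_nN_n^w$. If $N_*=\infty$, then $H_k$ eventually holds and both $Y_n^w$ tend to 1. If $N_*<z$, both tend to 0. In every case $\limsup|Y_n^0-Y_n^1|\le1$. Fatou's lemma, in its dominated form on the left, gives

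$$\mathbb P\{z\le N_*<\infty\}\ge c_0\,\mathbb P\{N_*=\infty\}.$$

Letting $z\to\infty$ shows that $N_*<\infty$ almost surely, so the decisions are eventually constant. If their limit were almost surely $W$, then $e_n\to0$, contrary to Theorem 1(a). ∎

## Appendix B: Proofs of Section V

*Proof of Lemma 4:* Write $\mathcal W_j=(\hat W_{j_0},\dots,\hat W_j)$. Given $W$ and the type of probe, the outcomes of a test are i.i.d. Their law does not depend on the schedule, the recommendations or the cover.

We first show that, given $\mathcal W_j$, the log-odds in favour of $\hat W_j$ are at least $jh$.

The first $m$ decisions are conditionally independent. Their common threshold lies inside $(L_s,U_s)$, so their laws in the two states are uniformly separated, whatever the tie-breaking. Both error probabilities of $\hat W_{j_0}$ are therefore exponentially small in $m=J^{j_0-1}$. This proves the claim at $j_0$, when $j_0$ is large.

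If the test of round $j$ confirms the estimate, that event has likelihood ratio at least $e^h$ in its favour, and the claim passes to $j+1$.

Suppose instead that the test reverses the estimate. When $\hat W_j$ is wrong, reversal has probability at least $1-e^{-h}\ge1/2$. When $\hat W_j=v$ is right, the increments have mean $k_v$ and range at most $B$. Since $J^jk_v\ge2h$, Hoeffding's inequality bounds the probability of reversal by $e^{-c_1J^j}$.

The history $\mathcal W_j$ is determined by at most $m+\sum_{j_0\le j'<j}J^{j'}\le3J^{j-1}$ decisions. Hence the log-odds before the test are at most $B+3BJ^{j-1}$. After a reversal, the log-odds in favour of the new estimate are at least

$$c_1J^j-\log2-B-3BJ^{j-1}\ge BJ^{j-1}-B-\log2\ge(j+1)h.$$

This proves the claim, and so $\mathbb P\{W\ne\hat W_j|\mathcal W_j\}\le\delta_j$.

If $\hat W_j=v$ is right, Wald's identity bounds the expected length of the test by $(h+B)/k_v$. Otherwise the length is at most $J^j$. Both assertions about round $j$ thus hold given $\mathcal W_j$. The recommendations up to any epoch of round $j$ are functions of $\mathcal W_j$ and independent coins. Both assertions therefore remain true given those recommendations and $\hat W_j$.

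It remains to construct $A_i$. Put $p=\mathbb P\{W=1|\mathcal A_{i-1}\}$, which equals $\pi_1$ in the preliminary epoch. By induction on (9), $p$ lies strictly between the targets $\rho_0/i$ and $1-\rho_1/i$.

For large $j_0$ we have $i\delta_j\le Q^{1-\varepsilon j}<\min_v\rho_v$. Hence both values of $\hat W_j$ have positive conditional probability, and the posteriors $q_v=\mathbb P\{W=1|\mathcal A_{i-1},\hat W_j=v\}$ satisfy

$$q_0<\rho_0/i<p<1-\rho_1/i<q_1.$$

Write $p$ as a mixture of the two targets, and each target as a mixture of $q_0$ and $q_1$. This defines a joint law for $(A_i,\hat W_j)$. Its second marginal is the true one, because only one mixture of $q_0$ and $q_1$ has mean $p$. Drawing $A_i$ from its conditional law given $\hat W_j$ yields (9). ∎

*Proof of Lemma 5:* For the preliminary epoch, the claim follows from (9). Fix an epoch $i$ of round $j$ and a value of $\mathcal A_i$ with $A_i=w$. Write $\mathbb P'$ for the conditional probability. All $O(\cdot)$ and $o(\cdot)$ terms refer to $j_0\to\infty$ and are uniform in $i\ge i_0$, in $\mathcal A_i$ and in the slot. By Lemma 4,

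$$\mathbb P'\{W=\bar w\}=\frac{\rho_w}i,\qquad\mathbb P'\{W\ne\hat W_j\}=o(1/i),\qquad\mathbb P'\{\hat W_j=\bar w\}=O(1/i). \tag{13}$$

*Step 1: the demand for probes.* Since $J<Q$, we have $\mathbb P\{I_j=i'\}\le(1+o(1))/(i\log Q)$ whenever $i-J^j<i'\le i$. The schedule is independent of $W$, $\hat W_j$, $\mathcal A_i$ and the length of the test.

Let $E_v$ be the event that a given probe slot carries a test probe of type $v$. Sum over the possible starting epochs, and use Lemma 4 and $h+B\le(1+2\varepsilon)\log Q$. This gives

$$\mathbb P'\{E_v|\hat W_j=v\}\le\frac{1+o(1)}{\ell\,i\log Q}\cdot\frac{h+B}{k_v}\le\frac{(1+\varepsilon)^2}{k_v\ell\,i}.$$

Consequently,

$$\mathbb P'\{E_w\}\le\frac{(1+\varepsilon)^2}{k_w\ell\,i},\qquad\mathbb P'\{E_{\bar w}\}=O(1/i^2). \tag{14}$$

*Step 2: the supply of cover.* We choose the numbers $z_v^\pm$ slot by slot. The induction hypothesis is that, at every earlier probe slot of the epoch, they lie in $[0,f_w]$ and

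$$\mathbb P'\{w\text{-probe}\}=O(1/i),\qquad\mathbb P'\{\bar w\text{-probe}\}=O(1/i^2). \tag{15}$$

We claim that the current slot then satisfies

$$\mathbb P'\{C^+,W=w\}=1-o(1),\qquad\mathbb P'\{C^-,W=\bar w\}\ge\Big(1-\frac\varepsilon2-o(1)\Big)\frac{\rho_w}i. \tag{16}$$

The first relation holds because a marker, a test probe or an earlier cover message occurs in the epoch with probability $O(1/i)$.

For the second, discard from $\{W=\bar w\}$ the outcomes in which $\hat W_j=w$, or the epoch contains a marker or a test probe, or an earlier slot received a $\bar w$-probe. Markers and test probes with $\hat W_j=\bar w$ have probability $O(1/i^2)$. By (13) and (15), the discarded outcomes have total probability $o(1/i)$.

On the remaining outcomes, each earlier dissent comes from one of two kinds of slot:

- a marker slot of type $w$ with $V_n<\varepsilon b/\ell$;
- a probe slot with $V_n<f_w$ whose signal yields decision $\bar w$ under threshold $t_w$.

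Given $W=\bar w$ and $\mathcal A_i$, the number of such slots in the epoch is a sum of independent indicators with mean $\varepsilon b+\ell f_wa_w=(1-\varepsilon)b$. By Chebyshev's inequality, it reaches $b$ with probability at most $1/(\varepsilon^2b)\le\varepsilon/2$. This proves (16).

*Step 3: probe messages.* For an event $E$, put

$$\psi_v(E)=\mathbb P'\{E,W=v\}-o_v\,\mathbb P'\{E,W=\bar v\}.$$

A $v$-probe induces odds $o_v$ precisely when

$$\psi_v(E_v)+z_v^+\psi_v(C^+)+z_v^-\psi_v(C^-)=0. \tag{17}$$

By (13) and (16), for large $j_0$,

$$\psi_w(C^+)\ge\frac12,\quad\psi_w(C^-)\le-\frac{(1-\varepsilon)o_w\rho_w}{i},\quad\psi_{\bar w}(C^+)\le-\frac{o_{\bar w}}2,\quad\psi_{\bar w}(C^-)\ge\frac{\rho_w}{2i}.$$

For each $v$, solve (17) using only the event $C^\pm$ whose $\psi_v$-value has the sign opposite to $\psi_v(E_v)$. Set the other coefficient to zero. By (14),

$$z_w^+=O(1/i),\qquad z_{\bar w}^+=O(1/i^2),\qquad z_{\bar w}^-=O(1/i).$$

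For the remaining coefficient, (14) and (6) give

$$z_w^-\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)k_wo_w\rho_w\ell}\le\frac{(1+\varepsilon)^3}{(1-\varepsilon)(1+8\varepsilon)}\cdot\frac{b}{a_w\ell}\le f_w,$$

where the last inequality uses $\varepsilon\le1/20$. All four numbers thus lie in $[0,f_w]$.

Since $\mathbb P'\{C^-\}=O(1/i)$, the current slot also satisfies (15). The constants obtained here come only from (13), (14) and the four displayed bounds on $\psi$. They do not depend on the constants assumed in (15), so the induction closes.

*Step 4: the other messages.* At a marker slot of type $w$, "play $\bar w$" is either a marker or a cover message. By Step 1, (13) and (16),

$$\mathbb P'\{\text{play }\bar w,\ W=w\}\le\frac{2}{\ell\,i\log Q},\qquad\mathbb P'\{\text{play }\bar w,\ W=\bar w\}\ge\frac{\varepsilon b}{\ell}\cdot\frac{\rho_w}{2i}\ge\frac{\varepsilon\gamma_w}{2\ell\,i}.$$

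The odds of $\bar w$ are at least $\varepsilon\gamma_w(\log Q)/4$, which exceeds $e^B$ by (7).

At a marker slot of type $\bar w$, the message "play $\bar w$" is sent exactly when $\hat W_j=\bar w$ and the independent schedule selects that slot. Its conditional error probability is at most $\delta_j$.

Finally, every agent of the epoch receives "play $w$" with probability $1-O(1/i)$. By (13), the conditional error probability of this message is $O(1/i)$. In these last two cases, the odds exceed $e^B$ when $j_0$ is large. ∎
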